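# Realizability of Pair Correlations Is Undecidable in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in every dimension $d\ge 2$, no algorithm decides whether a given function is the two-point probability function of a stationary random subset of $\mathbb Z^d$. This holds even when every pairwise statistic is specified and the covariance vanishes outside a finite range. Realizability is also undecidable for radial pair densities of point processes in $\mathbb R^d$, and for radial two-point functions of random closed sets.

We then consider inference from a two-point function on $\mathbb Z^2$ that is known to be realizable. No algorithm approximates, to a given precision, the range of a three-point probability or the three-point probabilities of a maximum entropy realization. Finally, we consider approximate consistency for families of stationary Boolean time series, with lags written in binary. Here it is NEXP-complete to distinguish consistent pairwise statistics from statistics that are inconsistent by an absolute constant.

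The reductions use zero-knowledge, as proposed by Kilian and Naor, to write down the statistics of an object whose existence is in question.

## 1 Introduction

### 1.1 Consistency of stationary statistics

Kilian and Naor [15] studied the problem of deciding whether a table of pairwise probabilities for $n$ Boolean variables comes from a distribution. They proved it NP-hard, even if all pairs are listed and a constant error is tolerated.

When such tables are measured in practice, the variables are often indexed by space or time, and the statistics are stationary. For a porous material, one measures the probability $S(h)$ that two points at displacement $h$ both lie in the solid. For a liquid, one measures the density of pairs of particles at distance $r$. Two questions arise.

- Is there a stationary random set, or point process, with these statistics?
- If there is, what do the statistics imply about three points?

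For real-valued fields the first question is answered by Bochner's theorem: the covariance must be positive definite. For sets this is not enough. The values $S(0)=.5$, $S(1)=.45$, $S(2)=.35$ give a positive definite covariance matrix. But they say that membership changes with probability $.1$ in one step and with probability $.3$ in two steps, which is impossible. Finding the missing conditions is known as the *realizability problem*.

We show that in two or more dimensions it has no effective solution.

### 1.2 Previous work

The problem for two-valued processes goes back to McMillan [21] and Shepp [25], who characterized the realizable functions by an infinite family of inequalities. Matheron [20] conjectured that a more explicit family suffices, and Lachièze-Rey [18] refuted this. Torquato [27] discusses the problem for two-phase media. Kuna, Lebowitz and Speer [17] give necessary and sufficient conditions, again infinitely many, for point processes. None of these criteria is a decision procedure.

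The closest results to ours concern the extension of a finite marginal to a stationary field on $\mathbb Z^2$. Tilings were used to prove undecidability and related impossibility results for that problem by Pivato [22], Chazottes et al. [8], Goldstein et al. [12], and Wang and Navascués [28]. There the data are the joint law of a whole window, or the statistics of an alphabet with many symbols, and longer-range statistics are left free. We have one bit per site and only pairwise statistics, and all of them must be specified.

Zero-knowledge has also been used to prove hardness of consistency for quantum marginals [7]. Periodically specified satisfiability problems, and their approximation when the offsets are small, were studied by Marathe et al. [19].

### 1.3 Realizability, inference and approximate consistency

**Definition 1** A *table* on $\mathbb Z^d$ is a function $S:\mathbb Z^d\to\mathbb Q$ such that $S(h)=\phi^2$ for all but finitely many $h$, where $\phi=S(0)$. It is presented by listing $\phi$ and the exceptional values. A *realization* of $S$ is a random set $A\subseteq\mathbb Z^d$ with a translation-invariant law such that
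$$\Pr[0\in A \wedge h\in A]=S(h)\quad\text{for all } h.$$

Our main result is the following.

**Theorem 1** For every fixed $d\ge2$, it is undecidable whether a given table on $\mathbb Z^d$ has a realization. The problem is complete for the co-recursively enumerable sets.

In physical applications space is continuous and the statistics depend only on distance. We use tables as finite descriptions of such functions. Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 2** Let $\Lambda(y)=\prod_i\max(0,1-|y_i|)$. Let $\kappa(y)$ be the volume shared by two balls of diameter 1 whose centers differ by $y$. For a table $S$, let $\rho_S(r)$ be the average of $\sum_{h\ne0}S(h)\Lambda(y-h)$ over the sphere $|y|=r$, and let
$$C_S(y)=\phi\,\kappa(y)+\int\rho_S(|y'|)\,\kappa(y-y')\,dy'.$$

Both functions are continuous and radial, and both are constant beyond a computable radius. The *pair density* of a point process is the density of its second factorial moment measure.

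**Theorem 2** For every fixed $d\ge2$, each of the following questions about a given table $S$ is undecidable.

- Is there a stationary point process in $\mathbb R^d$ with intensity $\phi$ and pair density $\rho_S(|y-x|)$?
- Is there a stationary random closed set $X\subseteq\mathbb R^d$ with $\Pr[0\in X\wedge y\in X]=C_S(y)$ for all $y$?

The same is true if the process or set is required to be isotropic.

Knowing that a realization exists does not let one produce it. Say that an algorithm *samples* a random set if it reads a sequence of fair coins and, with probability 1, decides the membership of every site.

**Theorem 3** There is a realizable table on $\mathbb Z^2$ none of whose realizations can be sampled by an algorithm.

Kilian and Naor also studied the interval of probabilities that given statistics allow for another event. They asked whether one can approximate the $(k+1)$-wise probabilities of the maximum entropy distribution. For stationary fields one maximizes the entropy per site. The maximum is attained, since entropy per site is upper semicontinuous and the realizations form a compact set. The probability of a triple of sites is the probability that all three belong to $A$.

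**Theorem 4** Suppose we are given a realizable table on $\mathbb Z^2$, a finite list of triples, and a rational $\delta>0$. No algorithm performs either of the following tasks.

- For each triple, approximate within $\delta$ its largest probability over all realizations.
- Approximate within $\delta$ the probabilities of all the triples under some one maximum entropy realization.

Our last result is the stationary counterpart of the main theorem of [15]. It holds already on the line.

**Definition 3** Let $X_1(t),\dots,X_n(t)$, $t\in\mathbb Z$, be Boolean signals. A *lagged constraint* has the form $\Pr[X_i(t)\wedge X_j(t+h)]=p$, with $h$ written in binary. A finite set of these is *consistent* if some stationary process satisfies all of them. It is *$\epsilon$-inconsistent* if every stationary process misses one of them by more than $\epsilon$.

**Theorem 5** For an absolute constant $\epsilon>0$, it is NEXP-complete to distinguish consistent sets of lagged constraints from $\epsilon$-inconsistent ones. The number of signals is part of the input. In the consistent instances of the reduction, one can also require every unlisted pair of variables to be independent.

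By the time hierarchy theorems, this gap problem has neither a polynomial time algorithm nor polynomial size certificates of consistency. No unproved assumption is needed.

### 1.4 Techniques Used

We reduce from the domino problem, which Berger [5] showed to be complete for the co-recursively enumerable sets. The idea of letting a zero-knowledge simulator supply the statistics is that of [15]. Our simulator comes from the "MPC in the head" method of Ishai et al. [13].

Two geometric ideas turn the resulting proof into a single random set. The first is that generic points can be identified from their unlabeled distances [6, 11]. The second is that random displacements can remove every trace of a lattice from long-range pair correlations [16]. The displacements in [16] are independent, which would destroy the information that we store. We construct slowly varying displacements with the same effect.

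For Theorem 5 we carry out Dinur's gap amplification [9] while preserving a cyclic symmetry.

### 1.5 Intuition

It is easy to write statistics that give probability zero to two mismatched tiles being adjacent. The difficulty lies in the other entries of the table. We do not know how often each tile occurs, and an aperiodic tiling may have correlations at all distances.

We therefore replace the tiling by a randomized proof that it is legal. Any two symbols of the proof have a joint law that is the same for every tiling. This law can be computed even when no tiling exists.

Each cell of the proof is drawn as a small cluster of points, one point per symbol. Certain distances never occur in this picture, and that limits how many points can lie near a given point. The pair statistics say that the limit is attained on average, so it is attained everywhere. Every realization must then be built of complete clusters, and a tiling can be read from it.

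Finally we bend the whole picture slightly. Nearby clusters hardly move relative to one another, while the positions of distant clusters become exactly uncorrelated.

**Outline of the paper**

Section 2 constructs the simulator, and Section 3 the geometric tools. Section 4 proves Theorems 1, 2 and 3. Section 5 proves Theorem 4, and Section 6 proves Theorem 5.

## 2 Zero-knowledge for periodic constraint systems

**Definition 4** A *periodic system* on $\mathbb Z^d$ has a variable $(z,i)$ with values in $\mathbb Z_q$ for each *cell* $z\in\mathbb Z^d$ and each $i$ in a finite set. Its constraints are all the translates of finitely many given ones. Each constraint is a nonempty relation on a list of distinct variables.

We use the theorem of Ben-Or, Goldwasser and Wigderson [4] in the following form. For any Boolean function $f$ of five inputs from finite sets, one can construct a five-party protocol, with random tapes uniform on finite sets, in which every party always outputs $f$. A party's *view* consists of its input, its tape and the messages it receives. The joint law of the views of any one or two parties depends only on their inputs and the value of $f$.

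Two views are *compatible* if the messages that each party would send to the other are those recorded in the other's view. By induction on the rounds, five pairwise compatible views come from an actual execution [13].

The proof that a periodic system is satisfied has two kinds of *slots*.

- Each variable has three *share slots*, whose values in $\mathbb Z_q$ sum to the value of the variable.
- Each constraint has five *view slots*. They contain the views of a protocol that computes whether the constraint holds. For $j\le 3$, the input of party $j$ consists of the $j$th share of each variable of the constraint. Parties 4 and 5 have no input.

We may also add dummy slots, which have a single possible value. Every cell has the same finite list of slots.

A share slot *holds* its share, and a view slot holds the shares in its input. Two slots are *related* if they are equal, or are views of the same constraint, or hold a common share. A *type* $\alpha$ is a slot name together with a possible value for it.

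**Lemma 6** From a periodic system one can compute rational numbers $\mu_w(\alpha,\beta)=\mu_{-w}(\beta,\alpha)$, for $w\in\mathbb Z^d$ and types $\alpha,\beta$, with the following properties.

1. Restricted to the types of any two slot names, $\mu_w$ is a probability distribution. Distinct types of one slot have $\mu_0(\alpha,\beta)=0$. If the slot of $\alpha$ in cell $0$ and the slot of $\beta$ in cell $w$ are unrelated, then $\mu_w(\alpha,\beta)=\mu_0(\alpha,\alpha)\mu_0(\beta,\beta)$.
2. (completeness) If the system is satisfiable, there is a stationary random filling of the slots in which cell $z$ has type $\alpha$ and cell $z+w$ has type $\beta$ with probability $\mu_w(\alpha,\beta)$.
3. (soundness) Fix a filling and a constraint. Suppose that $\mu$ is positive on every pair of its views, and on every pair formed by one of its views and a share slot held by that view. Then the views come from an execution on those shares, and the sums of the shares satisfy the constraint.

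If $q$ and the arities are bounded, the numbers for related slots can be listed in polynomial time.

**Proof:** Take two slots, and draw the shares that they hold independently and uniformly. If the slots are views of the same constraint, draw them from their joint law given their inputs and the output 1. Otherwise draw each view among them separately, from its law given its input and the output 1. A slot paired with itself is drawn once.

These conditional laws exist. The two slots miss at least one share of each variable, so their inputs extend to inputs that satisfy the constraint. By privacy, the extension does not matter. Let $\mu$ be the resulting law. Property 1 is immediate.

A satisfiable system has a stationary random solution: average the translates of one solution over large boxes and take a weak limit. Given any stationary random solution, share each variable uniformly at random, and run all the protocols with independent tapes. Condition on the solution. Two slots hold at most two shares of each variable, so the shares they hold are independent and uniform. Given all the shares, different executions are independent and each has output 1. Privacy now gives property 2.

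For property 3, a pair of views in the support of $\mu$ is compatible and has output 1. A view and a share that it holds agree on that share whenever the pair is in the support. So the five views form an accepting execution on the given shares.

When $q$ and the arities are bounded, only finitely many protocols are needed, and there are polynomially many related pairs up to translation. □

## 3 Two geometric tools

Fix $d\ge2$ and a finite set of types, and put
$$\eta=4d,\qquad k=(d+1)(d+2)+1 .$$

### 3.1 Points that can be recognized from distances

A *node* is a pair $(z,\alpha)$ of a cell and a type. Its *class* is $(z \bmod k,\alpha)$. We will choose an integer $P$, and a vector $p(c)\in\mathbb Z^d$ with $|p(c)|\le P/100$ for each class $c$. The node $(z,\alpha)$ is placed at
$$\operatorname{pos}(z,\alpha)=Pz+p(z\bmod k,\alpha).$$

A *bond* is an unordered pair of distinct nodes whose cells differ by a vector $w$ with $|w|\le2.5$, taken up to translation by $k\mathbb Z^d$. Since $\|w\|_\infty\le2$, a bond joins two distinct classes and is determined by them. Its *length* is the distance between the two positions. This is within $P/50$ of $P|w|$.

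We use the Cayley–Menger determinant $F$, a polynomial in the $\binom{d+2}2$ squared distances among $d+2$ points. It vanishes for points in $\mathbb R^d$, and it is nonzero when all distances are 1. We also use a result of Boutin and Kemper [6, Section 2], valid for $d\ge2$: if permuting the variables of $F$ gives a polynomial that still vanishes on all configurations in $\mathbb R^d$, then the permutation is induced by a permutation of the points.

**Lemma 7** One can compute $P\ge1000\eta$, divisible by 10, and $p$ such that the following hold.

1. Every bond is longer than $3\eta$, and the lengths of distinct bonds differ by more than $2\eta$.
2. Suppose that every distance among $d+2$ points of $\mathbb R^d$ is within $\eta$ of the length of some bond. Then the points can be labeled by distinct classes so that the bond of each pair joins their labels.

**Proof:** First take $P=1$, and take real vectors $p(c)$ of norm less than $1/100$ whose coordinates are algebraically independent over $\mathbb Q$.

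Let $E$ be a set of at most $\binom{d+2}{2}$ bonds, viewed as a graph on classes. The cell offsets around a cycle of $E$ sum to a vector in $k\mathbb Z^d$ whose coordinates are at most $k-1$ in absolute value. So they sum to zero. We can therefore choose one node from each class in such a way that all the bonds of $E$ join chosen nodes. The positions of these nodes again have algebraically independent coordinates.

Suppose that $E$ is not the complete graph $K_{d+2}$. Then $E$ has no subgraph of minimum degree $d+1$, because any such graph other than $K_{d+2}$ has too many edges. So $E$ can be built by adding vertices with at most $d$ earlier neighbors. The edge directions at each new vertex are linearly independent, so the Jacobian of the squared lengths has full row rank. Hence the squared lengths of $E$ are algebraically independent. In particular, bond lengths are nonzero and distinct.

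Now assign a bond to each pair among $d+2$ indices, allowing repetitions, and suppose that $F$ vanishes at the corresponding squared lengths. Let $E$ be the set of bonds used. If $E$ were not $K_{d+2}$, then $F$ would become the zero polynomial after identifying some of its variables. This is impossible, since $F(1,\dots,1)\neq0$. So $E=K_{d+2}$, and each bond is used once. A permuted copy of $F$ then vanishes at a generic configuration, and hence at all configurations. By [6], the assignment comes from a labeling of the indices by distinct classes.

Thus $F$ is nonzero on each of the finitely many assignments that do not come from a labeling. This remains true, and the lengths remain nonzero and distinct, under small changes of $p$ and of the lengths. Choose a nearby rational $p$ and multiply everything by a large common denominator $P$. This gives properties 1 and 2. Both are decidable statements about real numbers, so a suitable pair $(P,p)$ can be found by enumeration. □

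### 3.2 A slowly varying uniform displacement

**Lemma 8** Given $W$, one can compute $L$ for which there is a stationary random map $u:\mathbb Z^d\to\{0,\dots,W-1\}^d$ with the following properties.

1. Each $u(z)$ is uniform.
2. We always have $\|u(z)-u(z')\|_\infty\le\|z-z'\|_\infty$.
3. The values $u(z)$ and $u(z')$ are independent when $\|z-z'\|_\infty>2L$.
4. The law of each pair $(u(z),u(z'))$ is rational and computable.

**Proof:** We construct one coordinate and take $d$ independent copies. Mark each site independently with a rational probability $\lambda$. Let $v(z)$ be the $\ell_\infty$ distance from $z$ to the nearest mark, truncated at $L$. For $1\le j<L$,
$$\Pr[v(z)=j]\le 2d(3j)^{d-1}\lambda e^{-\lambda j^d}=O(\lambda^{1/d}),$$
uniformly in $j$. Also $\Pr[v(z)=0]=\lambda$ and $\Pr[v(z)=L]\le e^{-\lambda L^d}$. So we can choose $\lambda$, and then $L$, so that every value has probability at most $1/(2W)$.

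Divide $[0,1)$ into consecutive intervals $I_0,\dots,I_L$, where $I_j$ has length $\Pr[v(z)=j]$. Given $v$, choose $U(z)$ uniformly in $I_{v(z)}$, independently for each $z$. Then $U(z)$ is uniform on $[0,1)$.

If $\|z-z'\|_\infty=1$, then $U(z)$ and $U(z')$ lie in equal or consecutive intervals, so they differ by less than $1/W$. The coordinate $\lfloor WU(z)\rfloor$ therefore has properties 1 and 2. Properties 3 and 4 hold because $v(z)$ depends only on the marks within distance $L$. □

## 4 From tiles to pair correlations

### 4.1 The table

Let $\tau$ be a nonempty set of Wang tiles with colors in $\mathbb Z_q$. Each cell $z\in\mathbb Z^d$ gets two variables $(z,1)$ and $(z,2)$, the colors of its east and north edges. Its constraint says that
$$\big((z,1),\ (z,2),\ (z-e_1,1),\ (z-e_2,2)\big)$$
are the colors of a tile. This periodic system is satisfiable exactly when $\tau$ tiles the plane.

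Apply Lemma 6. There are 11 slots per cell, and we add dummy slots to obtain $s=\max(11,d+2)$. Apply Lemma 7 to the resulting types, and Lemma 8 with $W=kP$. A bond between $(z,\alpha)$ and $(z+w,\beta)$ is *allowed* if $\mu_w(\alpha,\beta)>0$. Define
$$S(h)=\frac1{W^d}\sum_{z\in\{0,\dots,k-1\}^d}\ \sum_{w,\alpha,\beta}\mu_w(\alpha,\beta)\,\Pr\big[\operatorname{pos}(z+w,\beta)-\operatorname{pos}(z,\alpha)+u(w)-u(0)=h\big].\tag{1}$$
This definition does not refer to a tiling.

**Lemma 9** The function $S$ is a table, computable from $\tau$, with $\phi=s/P^d$. It has the following properties.

1. If $\tau$ tiles the plane, then $S$ is realizable.
2. If $S(h)>0$ and $0<|h|\le2.61P$, then $h=\operatorname{pos}(b)-\operatorname{pos}(a)+\xi$, where the nodes $a,b$ form an allowed bond and $\|\xi\|_\infty\le2$. If $a$ and $b$ lie in the same cell, then $\xi=0$.
3. $S$ vanishes for $1.1P\le|h|\le1.3P$, and $\sum_{|h|\le1.2P}S(h)=(2d+1)s\,\phi$.

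**Proof:** A term of (1) with offset $w$ contributes only when
$$|h-Pw|\le P/50+\sqrt d\,\|w\|_\infty .$$
So each $S(h)$ is a finite sum of computable rationals. The terms with a given $w$, summed over $h$, have total mass $k^ds^2/W^d=s^2/P^d$. Only the terms with $w=0$ and $\alpha=\beta$ contribute to $h=0$, and they give $\phi=s/P^d$.

Offsets with $|w|\le1$ give $|h|<1.1P$, and all other offsets give $|h|>1.3P$. Offsets with $|w|>2.5$ have $|w|\ge\sqrt7$ and give $|h|>2.61P$. This proves properties 2 and 3.

Since $u$ is bounded, a large $h$ receives contributions only from large $w$. For these, $\mu_w$ is a fixed product law, and $u(w)$ is uniform and independent of $u(0)$. Fix $z,\alpha,\beta$ and the residue of $w$ modulo $k$. As $w$ ranges over that residue class, $\operatorname{pos}(z+w,\beta)$ ranges over a coset of $W\mathbb Z^d$. The probabilities in (1) therefore sum to $W^{-d}$. Beyond a computable radius we obtain
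$$S(h)=W^{-d}\cdot k^{2d}s^2\cdot W^{-d}=\phi^2 ,$$
so $S$ is a table.

Suppose that $\tau$ tiles. Take the random filling of Lemma 6, the displacement $u$, and a uniform $o\in\{0,\dots,W-1\}^d$, all independent. Put
$$A=\{\,o+\operatorname{pos}(z,\alpha)+u(z)\ :\ \text{cell } z\text{ has type }\alpha\,\}.\tag{2}$$
The listed points are distinct. Without $o$ the law is invariant under $W\mathbb Z^d$, so $A$ is stationary. Summing over the two nodes that could land at $0$ and $h$ gives (1). □

### 4.2 Reading a tiling from distances

**Definition 5** A set $A\subseteq\mathbb R^d$ is *admissible* if every distance of at most $2.5P$ between distinct points is within $\eta$ of the length of an allowed bond. For $x\in A$, let $B(x)$ be the set of points of $A$ within $1.2P$ of $x$, including $x$. The set is *full* if $|B(x)|=(2d+1)s$ for all $x\in A$.

**Lemma 10** In an admissible set, $|B(x)|\le(2d+1)s$ for every $x$. If there is a nonempty set that is admissible and full, then $\tau$ tiles the plane.

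**Proof:** Call a subset of $A$ *close* if it has at least $d+2$ points and diameter at most $2.5P$. Each pair in a close set has a unique bond.

We claim that a close set has a labeling by distinct classes in which every bond joins the labels of its two points. Lemma 7 gives such a labeling for each subset of $d+2$ points. In it, the label of $y$ is the only class common to any two bonds at $y$. Two such subsets that contain $y$ and differ in one point share at least two bonds at $y$, so they give $y$ the same label. Any two such subsets containing $y$ are connected by exchanges of one point, and the claim follows.

If $|B(x)|<d+2$, the stated bound is trivial. Otherwise $B(x)$ is close. Let the label of $x$ have cell $z$ modulo $k$. The bonds at $x$ have length at most $1.2P+\eta$, so every label has cell $z+w$ with $|w|\le1$. No two labels have the same cell and slot, since the bond between them would not be allowed. This gives the bound.

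Now let $A$ be full. Then $B(x)$ contains exactly one point for each slot of each of these $2d+1$ cells. Let $c(y)$ be the label of $y$ in $B(y)$. If $y\in B(x)$, then the other $s-1$ points of $B(x)$ with the same cell lie in $B(y)$. So $y$ has the label $c(y)$ in $B(x)$ as well.

The *cluster* of $x$ consists of the $s$ points of $B(x)$ with the same cell as $x$. Its diameter is at most $0.021P$, and all other points are farther than $0.97P$ from $x$. So the clusters partition $A$.

Let $M$ be the cluster of $x$, and let $e=\pm e_i$. Write $M+e$ for the cluster in $B(x)$ with cell $z+e$. Each of its points is within $1.021P$ of each point of $M$. Hence $M+e$ does not depend on the choice of $x\in M$, and $(M+e)+(-e)=M$.

These moves commute. Let $i\ne j$, and take
$$x_1\in M+e_i,\qquad x_2\in M+e_j,\qquad y\in(M+e_i)+e_j .$$
Then $M\cup\{x_1,x_2\}\subseteq B(x)$ and $M\cup\{x_1,y\}\subseteq B(x_1)$. Also
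$$|y-x_2|\le|y-x_1|+|x_1-x_2|\le1.021P+(\sqrt2+0.021)P<2.5P .$$
So $M\cup\{x_1,x_2,y\}$ is close. Its labeling is $c$, because each label can be read from two bonds into $M$. The cells of $c(y)$ and $c(x_2)$ differ by $e_i$, so in fact $|y-x_2|\le1.021P$. Thus $y\in(M+e_j)+e_i$.

We have defined an action of $\mathbb Z^d$ on the clusters. Choose a cluster $M$, and fill the slots of cell $w$ with the types found in $M+w$. All bonds within a cell or between adjacent cells are allowed. These include every pair needed for the soundness property of Lemma 6. So the sums of the shares form a tiling. □

### 4.3 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1:** If $\tau$ tiles, then $S$ is realizable by Lemma 9.

Conversely, let $A$ realize $S$. Almost surely no two points of $A$ differ by an $h$ with $S(h)=0$, so $A$ is admissible. By property 3 of Lemma 9,
$$\mathbb E\big[\,|B(0)|\ \big|\ 0\in A\,\big]=(2d+1)s.$$
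This is the largest value permitted by Lemma 10. By stationarity, $A$ is almost surely full. It is nonempty with probability at least $\phi>0$, so $\tau$ tiles. Hardness now follows from [5].

For membership, consider for each $N$ whether some law on subsets of $\{-N,\dots,N\}^d$ has $\Pr[x\in A\wedge y\in A]=S(y-x)$ for all $x,y$ in the box. This is a finite rational linear program. If all these programs are feasible, a weak limit of solutions has the right statistics on $\mathbb Z^d$. Averaging its translates and taking another limit makes it stationary. So every unrealizable table has an infeasible program. □

**Proof of Theorem 2:** Suppose that $\tau$ tiles, and take $A$ from (2). Add a common uniform vector of $[0,1)^d$ to all the points, and a further independent one to each point. Then apply a uniformly random rotation. The result is a stationary isotropic point process with intensity $\phi$ and pair density $\rho_S$. Closed balls of diameter 1 around its points are disjoint, and their union has two-point function $C_S$.

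For the converses, let $O$ be the open set of distances in $(1,2.6P)$ that differ from every allowed bond length by more than $\eta$. By Lemma 9 and the inequality $3\sqrt d+1\le\eta$, both $\rho_S$ and $C_S$ vanish at distances in $O$. The function $\rho_S$ also vanishes on $[0,1]$. Note that $O$ contains $(1,2\eta)$ and $[1.1P,1.3P]$.

A stationary point process with pair density $\rho_S$ is therefore almost surely admissible. If its intensity is $\phi$, the mean number of other points within $1.2P$ of a typical point is
$$\phi^{-1}\int_{|y|\le1.2P}\rho_S(|y|)\,dy=(2d+1)s-1.$$
So it is almost surely full, and $\tau$ tiles.

Now let $X$ be a stationary random closed set with two-point function $C_S$. Let $X^\circ$ be its set of Lebesgue density points. By Fubini's theorem, almost surely the pairs of points of $X$ at distances in $O$ form a null set. Since $O$ is open, $X^\circ$ contains no such pair.

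Hence $X^\circ$ splits into separated pieces of positive volume and diameter at most 1. By the isodiametric inequality, each piece has volume at most $\omega=\kappa(0)$. Choosing one point from each piece gives an admissible set $A$.

For $x\in X^\circ$, the part of $X^\circ$ within $1.2P$ of $x$ is a union of whole pieces. By Lemma 10, its volume is at most $(2d+1)s\,\omega$. Its mean volume, for a typical point of $X$, is
$$C_S(0)^{-1}\int_{|y|\le1.2P}C_S(y)\,dy=(2d+1)s\,\omega .$$
So almost surely the bound is attained for almost every $x\in X^\circ$, and $A$ is full. Since $C_S(0)>0$, it is nonempty with positive probability. Again $\tau$ tiles. □

**Proof of Theorem 3:** Simpson [26] showed that for every nonempty $\Pi^0_1$ class of binary sequences there is a tile set that tiles the plane and all of whose tilings compute a member of the class. Take the class of complete consistent extensions of Peano arithmetic. Jockusch and Soare [14] showed that a random sequence computes such an extension with probability zero.

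The table of this tile set is realizable. A sample of any realization is nonempty, admissible and full with positive probability. The procedure in Lemma 10 computes a tiling from any such subset of $\mathbb Z^2$. A sampling algorithm would therefore contradict [14]. □

## 5 Probability intervals and maximum entropy

We prove Theorem 4. Here $d=2$, $s=11$, and logarithms are binary. As in [15, Section 5], we add a trivial solution that the statistics cannot distinguish from a real one.

Given $\tau$, replace each color by $D$ copies of it, and allow every choice of copies on the four sides of each tile. The absolute constant $D$ is chosen below. Number these colors by nonzero elements of $\mathbb Z_q$, and add a *blank* tile with color 0 on all four sides. Let $S$ be the table of the new tile set. It is realizable, because the blank tile tiles the plane.

Call a cluster *live* if the three shares of its east color have a nonzero sum. A blank tile can touch only blank tiles. So if a realization contains a live cluster, the tiling that Lemma 10 reads from that cluster gives a tiling by $\tau$.

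Let $\mathcal L$ be the list of all triples
$$\{\,0,\ \pm(p(b)-p(a)),\ \pm(p(c)-p(a))\,\},$$
with all choices of signs. Here $a,b,c$ are classes of one cell that give the three shares of the east color a nonzero sum. By property 2 of Lemma 9, every live cluster contains a translate of one of these triples. Conversely, any translate that occurs has the bonds $ab$ and $ac$, so it lies in a live cluster.

Let $\lambda$ be the mean number of live clusters per site. Then $\lambda$ is at most the sum of the probabilities of the triples in $\mathcal L$. If $\tau$ does not tile, all these probabilities are zero in every realization.

Let $T$ be the number of types.

**Lemma 11** For a suitable absolute constant $D$, if $\tau$ tiles the plane then every maximum entropy realization has $\lambda\ge1/(11P^2\log T)$.

**Proof:** Let $K$ be the number of joint random tapes of one execution, and put $Q=q^4K$. We first show that the entropy per site $H$ of any realization satisfies
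$$H\le P^{-2}(\log Q+c_0)+11\lambda\log T\tag{3}$$
for an absolute integer $c_0\ge1$.

By property 2 of Lemma 9, the classes of two points in adjacent clusters leave only $O(1)$ possibilities for their difference. It also shows that $M+e_i$ and $M-e_i$ are each displaced from $M$ by $Pe_i$ or $-Pe_i$, up to an error of $0.03P$. These two clusters are about $2P$ apart, so they lie on opposite sides of $M$. Thus every cluster has a neighbor to its left and a neighbor below it.

We describe the contents of an $N\times N$ box. First list the points within $3P$ of the boundary, using $O(N)$ bits. Next say which squares in a grid of side $P/10$ are occupied, using $100N^2/P^2+O(N)$ bits. This identifies the clusters and their adjacencies. It also gives an order in which each remaining cluster comes after its left and lower neighbors.

For each remaining cluster, use $O(1)$ bits to give its cell modulo $k$ and to say whether it is live.

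- If it is live, give its types, using $11\log T+O(1)$ bits.
- If it is not, its tile is blank. The two earlier neighbors determine the shares of two of its edges. Each of the other two edges has $q^2$ sharings of zero, and the shares and tapes determine the views. So $\log Q+O(1)$ bits give its types.

A further $O(1)$ bits give the exact positions of its points. The box contains at most $\phi N^2/11=N^2/P^2$ whole clusters on average, and at most $\lambda N^2$ live ones. Entropy is at most the expected length of a prefix-free description, which proves (3).

Now take a stationary random tiling by $\tau$, choose the copies of the colors independently and uniformly, and form the realization (2). Condition on the original tiling, on $u$ and on $o$. The box determines the types of $(N/P-O(1))^2$ cells. Each of these contributes, independently, two choices of copies, four free shares and the tapes. This realization therefore has
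$$H\ge P^{-2}(\log Q+2\log D).$$
Taking $D=2^{c_0}$ and comparing with (3) proves the lemma. □

Put $\delta=1/(33P^2\lceil\log T\rceil\,|\mathcal L|)$. If $\tau$ tiles, every maximum entropy realization gives probability at least $3\delta$ to some triple in $\mathcal L$. Otherwise every realization gives probability zero to all of them. Either task in Theorem 4 would thus decide the domino problem. □

## 6 Approximate consistency on the line

**Definition 6** A *cyclic system* has variables $x(t,i)$, for $t\in\mathbb Z_N$ and *layers* $i\in[n]$, over a fixed alphabet. It is described by $N$ in binary and a list of *rules* $(i,j,h,R)$. A rule stands for the $N$ constraints $(x(t,i),x(t+h,j))\in R$. The *gap* of the system is the least fraction of constraints violated by an assignment.

### 6.1 An inverse polynomial gap

The next lemma combines routing, as used for PCPs in [23], with a sortedness test in the style of [10].

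**Lemma 12** Every language in NEXP has a polynomial time reduction to cyclic systems with $N=2^\ell$. Members go to satisfiable systems, and nonmembers go to systems with at least inverse polynomial gap.

**Proof:** By [2, 1], the language has a polynomial time nonadaptive verifier with perfect completeness and soundness $1/2$. It makes a constant number $\nu$ of queries, which we take to be a power of two. Let $N$ be $\nu$ times the number of its random strings.

A *packet* is a proof location together with a bit. Write $\pi\preceq\pi'$ if $\pi=\pi'$ or the location of $\pi$ is smaller than that of $\pi'$. This relation is transitive.

Position $t$ stores an address $a(t)\in\mathbb Z_N$ and packets $\pi_0(t),\dots,\pi_{2\ell-1}(t)$. Write $\pi$ for $\pi_{2\ell-1}$. Let $b_1,\dots,b_{2\ell-1}$ be the sequence $0,1,\dots,\ell-1,\dots,1,0$. The test at $t$ checks the following.

1. For all $b<\ell$, we have $a(t+2^b)=a(t)+2^b$.
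2. If $a(t)=\nu r$, the packets $\pi_0(t),\dots,\pi_0(t+\nu-1)$ contain the queries made on random string $r$, with accepting answers.
3. For each $j$ such that bit $b_j$ of $a(t)$ is zero, the packets $\pi_j$ at $t$ and $t+2^{b_j}$ are the packets $\pi_{j-1}$ at these positions, possibly swapped.
4. For each $b$ with $a(t)+2^b<N$, we have $\pi(t)\preceq\pi(t+2^b)$.

For a member of the language, set $a(t)=t$ and take the bits from a correct proof. The swaps form a Beneš network [3], which can realize every permutation, so use them to sort the packets. All the tests pass.

Suppose that a fraction $\delta$ of the tests fail. Expanding $h$ in binary shows that $a(t+h)=a(t)+h$ for all but a fraction $\ell\delta$ of the pairs $(t,h)$. After a rotation, we may therefore assume that $a(t)=t$ for all but $\ell\delta N$ positions. Call $t$ *bad* if its test fails or $a(t)\ne t$. There are at most $\gamma N$ bad positions, where $\gamma=(\ell+1)\delta$.

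Follow the swaps, treating a switch at a bad position as making no swap. This gives a permutation that carries all but $4\ell\gamma N$ of the packets $\pi_0$ to equal packets $\pi$.

For fixed $h$, at most $\ell\gamma N$ positions $t$ have $t+h<N$ and $\pi(t)\not\preceq\pi(t+h)$. Call $t$ *reliable* if, for each $0\le j\le\ell$, it is out of order with at most $2^j/4$ of the positions within distance $2^j$ on its right, and likewise on its left. By Markov's inequality, only $O(\ell^2\gamma N)$ positions are unreliable.

Let $t<t'$ be reliable, and choose $j$ with $2^{j-1}<t'-t\le2^j$. At most $2^{j-1}$ positions of $[t,t']$ are out of order with $t$ or with $t'$. So some $t''$ has $\pi(t)\preceq\pi(t'')\preceq\pi(t')$. In particular, reliable packets with the same location have the same bit.

These packets define a proof that is rejected with probability $O(\nu\ell^3\delta)$. For a nonmember, this forces $\delta=\Omega(\ell^{-3})$.

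The test is one circuit of polynomial size, the same for every $t$. Give each stored bit and each gate a layer. For each gate, add a layer that lists its inputs and output, with rules saying that this list is legal and agrees with the corresponding bits. This yields polynomially many rules, and each failed test causes a violated constraint of its own. □

### 6.2 Amplification that preserves rotations

**Lemma 13** There is a polynomial $n_0$ such that, for $N=2^\ell$ and $n\ge n_0(\ell)$, one can describe in time $\mathrm{poly}(n,\ell)$ a rotation-invariant regular graph on $\mathbb Z_N\times[n]$ with constant degree and constant spectral gap.

**Proof:** The *bias* of a list in $\mathbb Z_N$ is the largest absolute value of the mean of a nontrivial character over it. The list consisting of $1,2,\dots,2^{\ell-1}$ and $\ell$ zeros has bias at most $1-1/\ell$, since each nontrivial character equals $-1$ at some power of two.

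Apply derandomized squaring [24]. Place on the list a constant-degree graph whose nontrivial normalized eigenvalues are at most $1/10$ in absolute value, and form the list of differences along directed edges. Bias $b$ becomes at most $b^2+(1-b^2)/10$. So $1-b$ grows by a factor of at least $1.35$ as long as $b\ge1/2$. After $O(\log\ell)$ steps we have a list of polynomial length and bias at most $1/2$. Let $n_0(\ell)$ bound its length.

Let $h_1,\dots,h_n$ run cyclically through this list, and let $G$ be a constant-degree expander on $[n]$. Join $(t,i)$ to $(t,j)$ for each edge $ij$ of $G$, and join $(t,i)$ to $(t+h_i,i)$.

The Laplacian decomposes over the characters $\chi$ of $\mathbb Z_N$. On a function $\chi(t)f_i$, its quadratic form divided by $N$ is
$$\sum_{ij\in G}|f_i-f_j|^2+\sum_i c_i|f_i|^2,\qquad c_i=|1-\chi(h_i)|^2\le4.$$
For the trivial character, the gap is that of $G$. For any other character, the mean of the $c_i$ is at least $1/2$. Write $f=\bar f+g$, where $\bar f$ is the mean of $f$. Then
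$$n|\bar f|^2\le2\sum_ic_i|\bar f|^2\le4\sum_ic_i|f_i|^2+16\|g\|^2 .$$
Since $G$ is an expander, $\|g\|^2$ is at most a constant times the first sum in the form. So $\|f\|^2$ is at most a constant times the form. □

**Lemma 14** Lemma 12 holds with an absolute constant gap $\gamma_0>0$, over a fixed alphabet.

**Proof:** Dinur's transformation [9] maps a binary constraint graph over a fixed alphabet to one over an absolute alphabet $\Sigma_0$. It multiplies the size by at most a constant, preserves satisfiability, and turns gap $\gamma$ into at least $\min(2\gamma,\gamma_0)$. It has four steps.

1. Replace each vertex by a cloud with one vertex per incident edge, joined by an expander of equality constraints.
2. Add self-loops and a constant-degree expander on the whole vertex set, all with trivial constraints.
3. Replace edges by walks of a constant length, and values by assignments to balls.
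4. Replace each constraint by a gadget of constant size.

The analysis uses only the degree and spectral gap of the expander in step 2. We use the expander of Lemma 13. To have enough layers, we first repeat all the rules equally often if necessary.

Number the edge ends at $(t,i)$ by their rules, so that the numbering does not depend on $t$. Steps 1, 3 and 4 build each new piece from a numbered neighborhood of bounded radius. They therefore commute with rotations, and it suffices to perform them at $t=0$, using arithmetic modulo $N$.

So a cyclic system with $m$ rules becomes, in polynomial time, a cyclic system with $O(\max(m,n_0(\ell)))$ rules. Logarithmically many rounds bring the gap to $\gamma_0$ and keep the description polynomial. □

### 6.3 Proof of Theorem 5

Take the system of Lemma 14. Write each lag in $\{0,\dots,N-1\}$, read the rules on $\mathbb Z$, and add the constraints $x(t,i)=x(t+N,i)$. A rule that mentions one variable twice is read as a unary constraint. If some relation is empty, we output a fixed inconsistent instance.

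A solution of the cyclic system gives a solution on $\mathbb Z$. Conversely, suppose that a stationary assignment violates each constraint with probability at most $\gamma$. Restrict it to $0\le t<N$. A cyclic constraint wraps around at most once, so it is violated with probability at most $2\gamma$. For a nonmember of the language, this forces $\gamma\ge\gamma_0/2$.

Apply Lemma 6. Introduce one signal $X_\alpha$ for each type. For all types of related slots, list the constraint
$$\Pr[X_\alpha(t)\wedge X_\beta(t+w)]=\mu_w(\alpha,\beta).$$
For a member of the language, the indicators of the random filling satisfy these constraints, and all other pairs are independent.

Suppose that a stationary process meets each listed constraint within $\epsilon$. Each slot has $O(1)$ types, so for the types $\alpha$ of one slot,
$$\mathbb E\Big[\Big(\sum_\alpha X_\alpha(t)-1\Big)^2\Big]=O(\epsilon).$$
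Thus the slot has a unique value except with probability $O(\epsilon)$. Give it a default value otherwise. Each pair with $\mu_w(\alpha,\beta)=0$ among related slots occurs with probability at most $\epsilon$.

By the soundness property of Lemma 6, the sums of the shares violate each constraint with probability $O(\epsilon)$. The implied constant is absolute. For a small enough $\epsilon$, nonmembers therefore give $\epsilon$-inconsistent statistics.

It remains to place the problem in NEXP. Suppose that $m$ constraints with lags of absolute value at most $L$ are consistent. Concatenate $O(\epsilon^{-2}\log 2m)$ independent samples of length $\lceil4(L+1)/\epsilon\rceil$, and repeat the result periodically. By Hoeffding's inequality, some outcome has all the listed frequencies within $\epsilon$ of their targets. Such a sequence can be guessed and checked in exponential time. Its uniformly random shift is stationary, so no such sequence exists for $\epsilon$-inconsistent constraints. □

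## 7 Open Questions

We do not know whether realizability of tables is decidable on $\mathbb Z$. A finite list of lagged constraints leads to a finite linear program, but a table also prescribes infinitely many zero covariances.

Our sets have small density, and the range of the covariance grows with the tile set. Does Theorem 1 hold at density $1/2$, or for one fixed range? Does Theorem 2 hold for radial step functions with rational data?

Theorem 5 uses many signals. We do not know the complexity of the constant-gap problem for the autocorrelations of a single Boolean signal.
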